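# Gaussian likelihood estimation of symmetric α-stable CARMA processes sampled at high frequencies: an exact criterion for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal, minimum phase CARMA$(p,q)$ process driven by a symmetric $\alpha$-stable Lévy process, $0<\alpha<2$, is observed at arbitrary deterministic times which become dense in a growing interval $[0,T]$. We prove that the Gaussian quasi-maximum likelihood estimator with unknown noise scale is consistent if and only if $p-q=1$ and the times are asymptotically equidistant. We assume a smooth, identifiable model with compact parameter space, and a nondegeneracy condition which holds whenever all coefficients are unknown. Hence, for $p-q\ge2$ no dense sampling scheme makes the estimator consistent, and irregular sampling makes it inconsistent even for the Ornstein-Uhlenbeck process. The cause is a single random factor, a weighted average of a spline leverage function over the jump times. It yields explicit limit laws, which the Whittle estimator shares on equidistant grids whose mesh decreases slowly enough. Finally, we give a modified contrast which is consistent on every dense scheme, for every symmetric Lévy process with a logarithmic moment. Under a rank condition and for sufficiently fine sampling, its error is $O_{\mathbb P}(T^{-1/2})$ in general and $O_{\mathbb P}((\log T/T)^{1/\alpha})$ in the stable case.

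*AMS Subject Classification 2020:* Primary 62M10, 62F12. Secondary 60G52, 62M15, 41A15.

*Keywords:* CARMA process, consistency, high-frequency data, irregular sampling, quasi-maximum likelihood, spline, stable Lévy process, Whittle estimator

## 1 Introduction

Lévy-driven continuous-time ARMA (CARMA) processes are a standard model for data recorded at a high frequency or at irregular times. They are usually fitted by maximizing the likelihood which the observations would have if they were Gaussian. The Kalman filter evaluates this likelihood for any set of observation times (Jones, 1981; Kelly et al., 2014), and on an equidistant grid the Whittle function approximates it. With finite second moments and a fixed sampling distance, both methods are consistent; see Schlemm and Stelzer (2012) and Fasen-Hartmann and Mayer (2020b). For ARMA processes in discrete time, symmetric stable noise even helps: Mikosch et al. (1995) showed that the Whittle estimator then converges at the rate $(n/\log n)^{1/\alpha}$.

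Fasen-Hartmann and Mayer (2020a) found that this does not carry over to stable CARMA processes sampled at a fixed distance. The Whittle function has a random limit, and in their examples with $p=2$ this limit need not be minimal at the true parameter. For the Ornstein-Uhlenbeck process they prove consistency. Behind the phenomenon are the random limits of sample autocorrelations described by Resnick et al. (1999) and Drapatz (2017). An estimator of a different type, based on empirical characteristic functions, is due to Ljungdahl and Podolskij (2020).

It is natural to blame the low sampling frequency. The trace of a large jump depends on its position between two observations, and this dependence seems to disappear as the grid is refined. In fact, Fasen and Fuchs (2013) showed that on a shrinking equidistant grid the smoothed, normalized periodogram of a symmetric stable CARMA process is a consistent estimator of the normalized power transfer function.

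We show that faster sampling nevertheless does not cure the Gaussian likelihood, except in one case. Consider any deterministic sampling scheme whose horizon tends to infinity and whose time-averaged gap length tends to zero. Under Assumption A below, our main result, Theorem 4.3, states that for symmetric stable noise the estimator is consistent **if and only if $p-q=1$ and the scheme is asymptotically equidistant**. For example, for a CAR(2) process on a shrinking equidistant grid and a large enough parameter space, the estimated damping coefficient converges in distribution to the true one times a nondegenerate random factor in $[(3-\sqrt3)/2,\sqrt3]$. For the Ornstein-Uhlenbeck process, adding observations to an equidistant grid can destroy consistency.

The criterion follows from an expansion of the likelihood which holds for every symmetric Lévy process with a logarithmic moment. The only defect turns out to be the estimate of the noise scale. It weights each squared jump by the leverage of its time in a spline space whose knots are the observation times. This leverage is asymptotically constant only for piecewise constant splines with nearly equidistant knots. Subtracting two Gaussian quadratic forms cancels the defect. The resulting estimator needs no knowledge of the tails, and under a rank condition and fine enough sampling it attains the rate of Mikosch et al. (1995) in the stable case.

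Several ingredients have precedents. The position of a jump within a grid cell also survives in the high-frequency limits of power variations (Basse-O'Connor et al., 2017). For integrated diffusions, finite differences distort the noise scale by a deterministic factor (Gloter, 2006). Here the factor is random and occurs in the exact Gaussian likelihood. Our proofs use the correspondence between Gaussian quadratic forms and minimum norm interpolation (Kimeldorf and Wahba, 1970) and a trace argument of Laptev and Safarov (1996).

Section 2 introduces the model, and Section 3 the likelihood and the leverage function. Section 4 contains the expansion, the consistency criterion and the limit laws. The corrected estimator is treated in Section 5, and Section 6 concludes. Auxiliary estimates for quadratic forms are proved in the Appendix.

### Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of a real Hilbert space, usually $L^2(\mathbb R)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ the Hilbert-Schmidt norm. Sobolev spaces are denoted by $H^k$, and $\partial$ is the derivative in time.

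The Fourier transform is $\hat u(\lambda)=\int e^{-i\lambda t}u(t)\,dt$. A bounded function $m$ of $\lambda$ also denotes the operator which multiplies $\hat u$ by $m$, and $\check m$ is its convolution kernel. We put $\langle m\rangle=\frac1{2\pi}\int_{\mathbb R}m(\lambda)\,d\lambda$. The Banach space $\mathcal M$ consists of the real, even, measurable functions with
$$\|m\|_*=\sup_\lambda\,(1+\lambda^2)|m(\lambda)|<\infty .$$
The letters $C$ and $\beta$ stand for positive constants which do not depend on $n$ and may change from line to line. The variable $U$ is uniform on $[0,1]$.

## 2 CARMA processes driven by symmetric Lévy processes

Throughout, $L$ is a two-sided symmetric Lévy process, not identically zero, with $\mathbb E\log^+|L_1|<\infty$. On $[0,T]$ its Lévy-Itô decomposition reads
$$L_t=\sigma W_t+\sum_{j\ge1}\epsilon_jR_j\mathbf 1_{\{TU_j\le t\}}. \tag{2.1}$$
Here $W$ is a Brownian motion, $R_1\ge R_2\ge\dots\ge0$ are the moduli of the jumps, the $\epsilon_j$ are iid symmetric signs, and the $U_j$ are iid copies of $U$. These four families are independent. The quadratic variation is
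$$V=[L]_T=\sigma^2T+\sum_jR_j^2,$$
and $T/V=O_{\mathbb P}(1)$ as $T\to\infty$ by the law of large numbers.

By the *stable case* we mean that $L$ is symmetric $\alpha$-stable with $0<\alpha<2$. Then $\sigma=0$ and $R_j$ is a constant multiple of $(T/\Gamma_j)^{1/\alpha}$, where the $\Gamma_j$ are the arrival times of a unit Poisson process. In particular, the law of $V/T^{2/\alpha}$ does not depend on $T$.

Fix integers $p>q\ge0$ and put $d=p-q$. For $\vartheta\in\Theta$ let
$$a_\vartheta(z)=z^p+a_1(\vartheta)z^{p-1}+\dots+a_p(\vartheta),\qquad c_\vartheta(z)=z^q+c_1(\vartheta)z^{q-1}+\dots+c_q(\vartheta)$$
be real polynomials, with $c_1=0$ if $q=0$. A leading coefficient of $c_\vartheta$ can be absorbed in the unknown scale of $L$. Define
$$f_\vartheta(\lambda)=|c_\vartheta(i\lambda)/a_\vartheta(i\lambda)|^2,\qquad f_0=f_{\vartheta_0},$$
where $\vartheta_0$ is the true parameter.

**Assumption A.**

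- (A1) $\Theta$ is a compact subset of a Euclidean space, and $\vartheta_0$ is an interior point.
- (A2) The coefficients are twice continuously differentiable in $\vartheta$. All zeros of $a_\vartheta$ and $c_\vartheta$ lie in the open left half-plane.
- (A3) $f_\vartheta\ne f_0$ for $\vartheta\ne\vartheta_0$.
- (A4) $\nabla_\vartheta(a_1-c_1)(\vartheta_0)\ne0$.

Conditions (A3) and (A4) hold if $\vartheta$ is the vector of all coefficients and the true polynomials are coprime.

Let $g$ be the causal kernel with $\hat g(\lambda)=c_{\vartheta_0}(i\lambda)/a_{\vartheta_0}(i\lambda)$, and write $g_t=g(t-\cdot)$. The observed process is the stationary CARMA process
$$Y_t=\int_{-\infty}^tg(t-s)\,dL_s;$$
see Brockwell and Lindner (2009). The functions $g,g',\dots,g^{(d-1)}$ are bounded and decay exponentially.

The restrictions of the $g_t$, $t\ge0$, to $(-\infty,0)$ span a space of dimension at most $p$. For an orthonormal basis $(\varphi_i)$ of this space put $\xi=\sum_i\varphi_i\int_{-\infty}^0\varphi_i\,dL$. This random element of $L^2(\mathbb R)$ does not depend on $T$, and
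$$Y_t=\int_0^Tg_t\,dL+\langle g_t,\xi\rangle,\qquad 0\le t\le T. \tag{2.2}$$

Uniformly on $\Theta$, the function $f_\vartheta$ is bounded above and below by positive multiples of $(1+\lambda^2)^{-d}$. Since the polynomials are monic and $f_\vartheta$ is even,
$$m_\vartheta=f_0/f_\vartheta-1$$
belongs to $\mathcal M$, and $\vartheta\mapsto m_\vartheta$ is twice continuously differentiable in $\mathcal M$. The same holds for $f_\vartheta/f_0-1$ and $\log(f_\vartheta/f_0)$. We set
$$\mathcal I(\vartheta)=\langle m_\vartheta-\log(1+m_\vartheta)\rangle,\qquad D(\vartheta)=\langle\log(f_\vartheta/f_0)\rangle .$$
The function $\mathcal I$ is continuous, positive for $\vartheta\ne\vartheta_0$, and at most $C|\vartheta-\vartheta_0|^2$. Applying the identity $\langle\log|1+z^2/\lambda^2|\rangle=-\Re z$, valid for $\Re z<0$, to the zeros of the polynomials gives
$$D(\vartheta)=(a_1-c_1)(\vartheta_0)-(a_1-c_1)(\vartheta). \tag{2.3}$$

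## 3 The Gaussian likelihood and the leverage of a sampling scheme

We observe $\mathbf Y=(Y_{t_1},\dots,Y_{t_n})^\top$ at deterministic times $0=t_1<\dots<t_n=T$, which depend on $n$. Put $I_k=[t_k,t_{k+1})$, $\delta_k=t_{k+1}-t_k$ and
$$h_n=\frac1T\sum_{k=1}^{n-1}\delta_k^2,\qquad \bar h_n=\max_k\delta_k,\qquad \iota_n=\frac1T\sum_{k=1}^{n-1}\Big|\delta_k-\frac Tn\Big| .$$
Then $T/n\le h_n\le\bar h_n$. The scheme is *asymptotically equidistant* if $\iota_n\to0$, and *dense* if it satisfies the following condition.

**Assumption B.** $T\to\infty$ and $h_n\to0$ as $n\to\infty$.

No relation between these two rates is required, and the ratios of the gaps are unrestricted. Assumptions A and B are in force from now on.

For a positive, even, integrable function $f$ define
$$\Sigma_n(f)=\big(\langle e^{i\lambda(t_j-t_k)}f\rangle\big)_{j,k\le n},\qquad Q_n(f)=\mathbf Y^\top\Sigma_n(f)^{-1}\mathbf Y .$$
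After maximization over the noise scale, minus twice the Gaussian log-likelihood is, up to a constant,
$$\ell_n(\vartheta)=n\log Q_n(f_\vartheta)+\log\det\Sigma_n(f_\vartheta).$$
The *Gaussian likelihood estimator* $\widehat\vartheta_n$ is any measurable minimizer of $\ell_n$ on $\Theta$.

We now express $Q_n$ through the noise. Let $\chi$ be multiplication by $\mathbf 1_{[0,T]}$. Suppose that $H$ is a bounded operator from $L^2(\mathbb R)$ into a Hilbert space and that $H\chi$ is Hilbert-Schmidt. Then $H\chi\zeta=\int_0^TH(s)\zeta(s)\,ds$ for a square integrable vector-valued function $H(\cdot)$, and we write
$$H\dot L=\int_0^TH(s)\,dL_s .$$
Let $P$ be the orthogonal projection onto $\mathcal V=\operatorname{span}\{g_{t_1},\dots,g_{t_n}\}$, which has dimension $n$. Put $P^\perp=1-P$ and
$$\eta=P\dot L+P\xi,\qquad \mathcal G\zeta=(\langle g_{t_k},\zeta\rangle)_{k\le n}.$$
By (2.2) we have $\mathcal G\eta=\mathbf Y$.

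**Lemma 3.1.** *If $m=f_0/f-1\in\mathcal M$ and $\inf(1+m)>0$, then*
$$0\le\|\eta\|^2+\langle\eta,m\eta\rangle-Q_n(f)\le\frac{\|P^\perp m\eta\|^2}{\inf(1+m)} .$$
*In particular, $Q_n(f_0)=\|\eta\|^2$.*

*Proof.* We have $\Sigma_n(f)=\mathcal G(1+m)^{-1}\mathcal G^*$. Hence $Q_n(f)$ is the minimum of $\langle\zeta,(1+m)\zeta\rangle$ subject to $\mathcal G\zeta=\mathbf Y$. The admissible functions are $\zeta=\eta+\zeta'$ with $\zeta'\perp\mathcal V$, and for them the form equals
$$\|\eta\|^2+\langle\eta,m\eta\rangle+2\langle\zeta',P^\perp m\eta\rangle+\langle\zeta',(1+m)\zeta'\rangle .$$
The choice $\zeta'=0$ gives the first inequality, and Cauchy-Schwarz gives the second. ∎

For $1\le k\le n-d$ let $B_k$ be the normalized B-spline of degree $d-1$ with knots $t_k,\dots,t_{k+d}$. We use the following standard facts (de Boor, 2001):

- $B_k$ is supported by $[t_k,t_{k+d}]$, and $0\le B_k\le1$.
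- On $I_k$ it equals $(s-t_k)^{d-1}/\prod_{j=1}^{d-1}(t_{k+j}-t_k)$.
- For $u\in H^d$, the integral $\int B_ku^{(d)}$ is a multiple of the divided difference of $u$ at $t_k,\dots,t_{k+d}$.

**Definition 3.2.** Let $\psi_1,\dots,\psi_{n-d}$ be an orthonormal basis of $\mathcal S=\operatorname{span}\{B_k\}$. The *leverage function* of the scheme and the *leverage factor* are
$$\kappa_n(s)=\frac Tn\sum_i\psi_i(s)^2,\qquad K_n=\frac1V\int_0^T\kappa_n(s)\,d[L]_s,$$
with $K_n=1$ if $V=0$.

The function $\kappa_n$ depends only on $d$ and the observation times. Since $\mathbb E\kappa_n(TU)=1-d/n$, representation (2.1) gives
$$\mathbb EK_n\le1,\qquad \mathbb E|K_n-1|\le\mathbb E|\kappa_n(TU)-1|. \tag{3.1}$$
We write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$.

**Proposition 3.3.** *If $d=1$, then $\mathbb E|\kappa_n(TU)-1|=\iota_n$. If $d\ge2$, there is a constant $\varepsilon_d>0$ such that $\mathbb E|\kappa_n(TU)-1|\ge\varepsilon_d$ for every choice of $n\ge16d^2$ observation times.*

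*Proof.* For $d=1$ we have $\kappa_n=T/(n\delta_k)$ on $I_k$, which gives the claim.

Let $d\ge2$. We may assume that $\int_0^T|\kappa_n-1|\le T/4$. The operator $P_{\mathcal S}\mathbf 1_{I_k}P_{\mathcal S}$ is a positive contraction of rank at most $d$. Taking its trace gives $\int_{I_k}\kappa_n\le dT/n$. The gaps with $\delta_k\ge T/(2n)$ have total length at least $T/2$, so the integral of $\kappa_n$ over their union is at least $T/4$. There are therefore at least $n/(4d)$ such gaps.

Put $l_k=t_{k+d}-t_k$ for $k\le n-d$. Since $\sum l_k\le dT$, at most $n/(16d)$ indices satisfy $l_k>16d^2T/n$. At most $d\le n/(16d)$ indices exceed $n-d$. Hence at least $n/(8d)$ indices $k\le n-d$ satisfy
$$\delta_k/l_k\ge1/(32d^2). \tag{3.2}$$

Fix such a $k$ and choose the basis with $\psi_1=B_k/\|B_k\|$. On $I_k$, every $\psi_i^2$ is a polynomial of degree at most $2d-2$ with a nonnegative coefficient of $s^{2d-2}$. For $i=1$ this coefficient is at least $l_k^{-(2d-1)}$, because $\|B_k\|^2\le l_k$. As $2d-2>0$, the polynomial $\kappa_n-1$ has leading coefficient at least $(T/n)l_k^{-(2d-1)}$ on $I_k$.

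By equivalence of norms, every monic polynomial of degree $2d-2$ has $L^1[0,1]$-norm at least some $b_d>0$. Rescaling gives
$$\int_{I_k}|\kappa_n-1|\ge b_d\,\frac Tn\Big(\frac{\delta_k}{l_k}\Big)^{2d-1}.$$
Summing over the indices in (3.2) proves the claim. ∎

**Proposition 3.4.** *Let $B$ be the normalized B-spline with knots $0,1,\dots,d$, and put $b(u,\omega)=\sum_jB(u+j)e^{-ij\omega}$. Define the 1-periodic function*
$$\kappa^{(d)}(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|b(u,\omega)|^2}{\int_0^1|b(v,\omega)|^2\,dv}\,d\omega .$$
*For equidistant times, $\kappa_n$ is uniformly bounded and $\kappa_n(TU)\xrightarrow{\mathcal D}\kappa^{(d)}(U)$. Moreover,*
$$\kappa^{(2)}(u)=\sqrt3-6(\sqrt3-1)\,u(1-u),\qquad 0\le u\le1 .$$

*Proof.* The map $\zeta\mapsto\sum_j\zeta(u+j)e^{-ij\omega}$ is an isometry of $L^2(\mathbb R)$ into $L^2([0,1]\times[-\pi,\pi],du\,d\omega/2\pi)$. The preimages of
$$e^{ij\omega}b(u,\omega)/\|b(\cdot,\omega)\|_{L^2[0,1]},\qquad j\in\mathbb Z,$$
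form an orthonormal basis of the closed span of the integer translates of $B$. By Parseval's identity, the sum of their squares is $\kappa^{(d)}$.

For the mesh $\Delta=T/(n-1)$, the space $\mathcal S$ is contained in the rescaled span. Thus $\kappa_n(s)\le\kappa^{(d)}(s/\Delta)$. The averages of the two sides over $[0,T]$ are $1-d/n$ and $1$, which gives the convergence.

For $d=2$ we have $|b(u,\omega)|^2=1-2u(1-u)(1-\cos\omega)$, with integral $(2+\cos\omega)/3$ over $u$. The formula follows from $\frac1{2\pi}\int_{-\pi}^\pi(2+\cos\omega)^{-1}d\omega=1/\sqrt3$. ∎

## 4 Gaussian likelihood estimation at high frequencies

For $k\ge0$ define
$$\Lambda_k(\vartheta)=\mathcal I(\vartheta)+(k-1)D(\vartheta)=\langle m_\vartheta\rangle+kD(\vartheta).$$
The following expansion does not require $L$ to be stable.

**Theorem 4.1.** *Under Assumptions A and B, as $n\to\infty$,*
$$\frac{T\,Q_n(f_0)}{nV}-K_n\xrightarrow{\mathbb P}0 \tag{4.1}$$
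*and*
$$\sup_{\vartheta\in\Theta}\Big|\frac{Q_n(f_0)}{nV}\big(\ell_n(\vartheta)-\ell_n(\vartheta_0)\big)-\Lambda_{K_n}(\vartheta)\Big|\xrightarrow{\mathbb P}0 .$$

*Proof. Step 1: the quadratic form.* Lemma 3.1 and Proposition A.3 give, uniformly on $\Theta$,
$$\frac{Q_n(f_\vartheta)-Q_n(f_0)}V\xrightarrow{\mathbb P}\langle m_\vartheta\rangle . \tag{4.2}$$
For $m=\mathbf 1_{[-M,M]}$, Proposition A.3 also gives $\|\eta\|^2\ge\langle\eta,m\eta\rangle=V(M/\pi+o_{\mathbb P}(1))$. Since $M$ is arbitrary,
$$Q_n(f_0)/V\xrightarrow{\mathbb P}\infty . \tag{4.3}$$

*Step 2: the determinant.* Put $\Psi=f_\vartheta/f_0$, and choose an orthonormal basis $(v_i)$ of $\mathcal V$ consisting of eigenvectors of $P\Psi P$. Since $\Sigma_n(f_\vartheta)=\mathcal G\Psi\mathcal G^*$,
$$\log\frac{\det\Sigma_n(f_\vartheta)}{\det\Sigma_n(f_0)}=\sum_i\log\langle v_i,\Psi v_i\rangle .$$
Under the probability measure $|\hat v_i|^2d\lambda/2\pi$, the function $\Psi$ has mean $\langle v_i,\Psi v_i\rangle$ and variance $\|P^\perp\Psi v_i\|^2$. As $\Psi$ is bounded away from zero, Taylor's formula gives
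$$\big|\log\langle v_i,\Psi v_i\rangle-\langle v_i,(\log\Psi)v_i\rangle\big|\le C\|P^\perp\Psi v_i\|^2 .$$
The right-hand sides sum to $C\|P^\perp(\Psi-1)P\|_{\rm HS}^2$. Proposition A.3, applied to $\Psi-1$ and $\log\Psi$, now yields
$$\frac1T\log\frac{\det\Sigma_n(f_\vartheta)}{\det\Sigma_n(f_0)}\longrightarrow D(\vartheta)\qquad\text{uniformly on }\Theta. \tag{4.4}$$

*Step 3: the scale.* The function $\rho(\lambda)=(i\lambda)^d\hat g(\lambda)-1$ is bounded and square integrable. If $\zeta\perp\mathcal V$, then $u=g*\zeta\in H^d$ vanishes at all observation times, and $u^{(d)}=\zeta+\rho\zeta$. The divided differences of $u$ vanish, so $u^{(d)}\perp\mathcal S$. This means that $P_{\mathcal S}P^\perp=-P_{\mathcal S}\chi\rho P^\perp$. Since $\dim\mathcal V-\dim\mathcal S=d$,
$$\|P-P_{\mathcal S}\|_{\rm HS}^2=d+2\|P_{\mathcal S}P^\perp\|_{\rm HS}^2\le d+2T\langle|\rho|^2\rangle .$$
By Lemma A.1(i), it follows that $\|\eta-P_{\mathcal S}\dot L\|^2=O_{\mathbb P}(V)$. By Lemma A.1(ii),
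$$\frac T{nV}\|P_{\mathcal S}\dot L\|^2=K_n+O_{\mathbb P}(n^{-1/2}).$$
As $T/n\to0$ and $K_n=O_{\mathbb P}(1)$, this proves (4.1).

*Step 4: the likelihood.* By (4.2) and (4.3),
$$\frac{Q_n(f_0)}V\log\frac{Q_n(f_\vartheta)}{Q_n(f_0)}=\langle m_\vartheta\rangle+o_{\mathbb P}(1)$$
uniformly on $\Theta$. By (4.1) and (4.4), the determinant contributes $K_nD(\vartheta)+o_{\mathbb P}(1)$, again uniformly. ∎

**Corollary 4.2.** *If $K_n\xrightarrow{\mathbb P}1$, then $\widehat\vartheta_n\xrightarrow{\mathbb P}\vartheta_0$. Conversely, for every $\varepsilon>0$ there is an $\varepsilon'>0$ such that*
$$\mathbb P\big(|K_n-1|\ge\varepsilon,\ |\widehat\vartheta_n-\vartheta_0|\le\varepsilon'\big)\to0 .$$

*Proof.* Theorem 4.1 implies
$$\Lambda_{K_n}(\widehat\vartheta_n)-\min_\Theta\Lambda_{K_n}\xrightarrow{\mathbb P}0 . \tag{4.5}$$
If $K_n\xrightarrow{\mathbb P}1$, this gives $\mathcal I(\widehat\vartheta_n)\xrightarrow{\mathbb P}0$, and consistency follows.

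For the converse, recall that $\mathcal I(\vartheta)\le C|\vartheta-\vartheta_0|^2$, while $\nabla D(\vartheta_0)\ne0$ by (2.3) and (A4). Hence there are $\vartheta_\pm\in\Theta$ and $\gamma>0$ with $\mathcal I(\vartheta_\pm)/\varepsilon\pm D(\vartheta_\pm)\le-2\gamma$. Consequently,
$$\min_\Theta\Lambda_k\le-2\gamma|k-1|\qquad\text{if }|k-1|\ge\varepsilon. \tag{4.6}$$
Choose $\varepsilon'$ such that $|D|\le\gamma$ on the $\varepsilon'$-ball around $\vartheta_0$. On this ball $\Lambda_k\ge-\gamma|k-1|$. For $|k-1|\ge\varepsilon$ this exceeds the minimum by at least $\gamma\varepsilon$, and (4.5) completes the proof. ∎

### 4.1 The consistency criterion in the stable case

**Theorem 4.3.** *Let $L$ be symmetric $\alpha$-stable with $0<\alpha<2$, and let Assumptions A and B hold.*

*(i) The estimator $\widehat\vartheta_n$ is consistent if and only if $p-q=1$ and $\iota_n\to0$.*

*(ii) If $p-q\ge2$, or if $\liminf_n\iota_n>0$, then*
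$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P\big(|\widehat\vartheta_n-\vartheta_0|\le\varepsilon\big)=0\qquad\text{and}\qquad \ell_n(\vartheta_0)-\ell_n(\widehat\vartheta_n)\xrightarrow{\mathbb P}\infty .$$

In case (ii), the Gaussian likelihood ratio test with any fixed critical value therefore rejects the true parameter with probability tending to one.

*Proof.* (ii) By (2.1),
$$K_n-1=\frac{Z_n}S,\qquad S=\sum_j\Gamma_j^{-2/\alpha},\qquad Z_n=\sum_j\Gamma_j^{-2/\alpha}\big(\kappa_n(TU_j)-1\big).$$
Put $X_n=\kappa_n(TU)$. The LePage series $Z_n$ is $\alpha/2$-stable, with
$$|\mathbb Ee^{izZ_n}|=\exp\big(-b_\alpha\,\mathbb E|X_n-1|^{\alpha/2}\,|z|^{\alpha/2}\big)$$
for a constant $b_\alpha>0$ (Samorodnitsky and Taqqu, 1994, Theorem 1.4.5). Since $X_n\ge0$ and $\mathbb EX_n\le1$,
$$\mathbb E|X_n-1|\le2\,\mathbb E(1-X_n)^+\le2\,\mathbb E|X_n-1|^{\alpha/2}.$$
By Proposition 3.3, the left-hand side is eventually bounded away from zero. Fourier inversion shows that the densities of the $Z_n$ are then uniformly bounded. Thus
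$$\limsup_n\mathbb P(|K_n-1|<\varepsilon)\le\mathbb P(S>\varepsilon^{-1/2})+C\varepsilon^{1/2},$$
which tends to zero with $\varepsilon$. Corollary 4.2 gives the first assertion.

On the event $\{|K_n-1|\ge\varepsilon\}$, Theorem 4.1 and (4.6) give
$$\frac{TQ_n(f_0)}{nV}\cdot\frac{\ell_n(\vartheta_0)-\ell_n(\widehat\vartheta_n)}T\ge2\gamma\varepsilon-o_{\mathbb P}(1).$$
The first factor is $O_{\mathbb P}(1)$ and $T\to\infty$, so the second assertion follows.

(i) Sufficiency follows from (3.1), Proposition 3.3 and Corollary 4.2. For necessity, apply (ii) along a subsequence. ∎

**Remark 4.4.** (a) Some condition like (A4) is needed. If $a_1-c_1$ is constant on $\Theta$, then $D=0$, and (4.5) gives consistency on every dense scheme.

(b) Suppose that $\mathbb EL_1^2<\infty$ and that $\kappa_n$ is uniformly bounded, as it is for equidistant times. Given $(R_j)$, the factor $K_n$ has mean $1-d/n$ and variance at most $CR_1^2/V\xrightarrow{\mathbb P}0$. So in this case $\widehat\vartheta_n$ is consistent for all $p$ and $q$.

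(c) Random times independent of $L$ are covered by conditioning. For instance, let $\delta_k=\Delta_nE_k$ with iid standard exponential $E_k$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. Almost surely, Assumption B holds and $\iota_n\to2/e$. Under such Poisson sampling the estimator is inconsistent in the stable case for all $p$ and $q$.

### 4.2 Limit laws

**Theorem 4.5.** *In the setting of Theorem 4.3, suppose that $\kappa_n(TU)\xrightarrow{\mathcal D}X$. Let $X^{[1]},X^{[2]},\dots$ be iid copies of $X$, independent of $(\Gamma_j)$. Then*
$$K_n\xrightarrow{\mathcal D}K=\frac{\sum_j\Gamma_j^{-2/\alpha}X^{[j]}}{\sum_j\Gamma_j^{-2/\alpha}} .$$
*If $\Lambda_K$ almost surely has a unique minimizer $\vartheta(K)$ in $\Theta$, then $\widehat\vartheta_n\xrightarrow{\mathcal D}\vartheta(K)$.*

*Proof.* Put $w_j=\Gamma_j^{-2/\alpha}/S$, so that $K_n=\sum_jw_j\kappa_n(TU_j)$. Each partial sum converges in distribution to the corresponding partial sum of $K$. By Fatou's lemma, $\mathbb EX\le1$. The remainders after $J$ terms therefore have expectation at most $\mathbb E\sum_{j>J}w_j$, which tends to zero as $J\to\infty$. This proves the first claim.

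The sequence $(K_n,\widehat\vartheta_n)$ is tight. By (4.5), every limit point $(K,\vartheta^*)$ satisfies $\Lambda_K(\vartheta^*)=\min_\Theta\Lambda_K$ almost surely, which proves the second claim. ∎

**Example 4.6 (CAR$(p)$ processes).** Let $q=0$ and $\vartheta=(a_1,\dots,a_p)$. Write $a^0$ for the true polynomial and $a_j^0$ for its coefficients. Put $r=a_\vartheta-a^0$, $r_1=a_1-a_1^0$ and
$$o(z)=\tfrac12\big(a^0(z)-(-1)^pa^0(-z)\big)=a_1^0z^{p-1}+a_3^0z^{p-3}+\cdots .$$
Evaluate all polynomials at $z=i\lambda$. Closing the contour in the right half-plane gives $\langle\Re(r/a^0)\rangle=r_1/2$. Applying this identity to $r(z)$ and to $r(-z)$ gives $\langle\Re(r\bar o)/|a^0|^2\rangle=r_1/2$. Hence
$$\Lambda_k(\vartheta)=\Big\langle\Big|\frac r{a^0}\Big|^2\Big\rangle-(k-1)r_1=\Big\langle\Big|\frac{r-(k-1)o}{a^0}\Big|^2\Big\rangle-\frac{(k-1)^2a_1^0}2 .$$
In the situation of Theorem 4.5 we obtain
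$$\widehat\vartheta_n\xrightarrow{\mathcal D}(Ka_1^0,\ a_2^0,\ Ka_3^0,\ a_4^0,\ \dots),$$
provided that this vector almost surely lies in $\Theta$.

For equidistant times $X=\kappa^{(p)}(U)$, and $K$ is nondegenerate for $p\ge2$ by Propositions 3.3 and 3.4. For $p=2$ it takes its values in $[(3-\sqrt3)/2,\sqrt3]$.

**Example 4.7.** Example 4.7 of Fasen-Hartmann and Mayer (2020a) has $a_\vartheta(z)=(z-\vartheta)(z+2)$ and $\vartheta_0=-3$. Here $\Lambda_k(\vartheta)=(\vartheta^2-9)/6+k(\vartheta+3)$. On a dense equidistant scheme with $\Theta\supset[-5.2,-1.9]$, we get $\widehat\vartheta_n\xrightarrow{\mathcal D}-3K$, where $K$ is the factor for $p=2$ above.

**Example 4.8 (additional observations can destroy consistency).** Consider the stable Ornstein-Uhlenbeck process with $a_\vartheta(z)=z+\vartheta$ and $\Theta\supset[2\vartheta_0/3,4\vartheta_0/3]$. On a dense equidistant grid the estimator is consistent. Now add the midpoint of every second gap. Then $X$ takes the values $2/3$ and $4/3$ with equal probability, and
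$$\widehat\vartheta_n\xrightarrow{\mathcal D}\frac{2\vartheta_0}3\Big(1+\frac{S'}{S'+S''}\Big),$$
where $S'$ and $S''$ are iid positive $\alpha/2$-stable variables. For Cauchy noise the ratio has the arcsine distribution.

### 4.3 The Whittle estimator

Let $t_k=(k-1)\Delta$ and $\omega_j=\pi j/n$. Put
$$F_\vartheta(\omega)=\frac1\Delta\sum_{j\in\mathbb Z}f_\vartheta\Big(\frac{\omega+2\pi j}\Delta\Big),\qquad s_\Delta(\vartheta)=\frac1{2\pi}\int_{-\pi}^\pi\log F_\vartheta(\omega)\,d\omega,$$
$$Q_n^W(\vartheta)=\frac1{2n}\sum_{j=-n+1}^n\frac{|\sum_kY_{t_k}e^{ik\omega_j}|^2}{F_\vartheta(\omega_j)} .$$
By Kolmogorov's formula for the innovation variance, the adjusted Whittle estimator of Fasen-Hartmann and Mayer (2020a) is the minimizer of $\ell_n^W=n\log Q_n^W+ns_\Delta$.

**Proposition 4.9.** *Under Assumption A there is a function $n_0:(0,\infty)\to\mathbb N$, depending on the model and on the law of $L$, with the following property. If $\Delta_n\to0$ and $n\ge n_0(\Delta_n)$ for large $n$, then Theorems 4.1, 4.3 and 4.5 hold for $Q_n^W$, $\ell_n^W$ and the Whittle estimator.*

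*Proof.* First fix $\Delta$ and $\vartheta$, and write $\Sigma=\Sigma_n(f_\vartheta)$. The function $F_\vartheta$ is positive and analytic. Hence the Fourier coefficients $x_j$ of $F_\vartheta$ and $y_j$ of $1/F_\vartheta$ decay exponentially, and $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|\mathcal G\|$ are bounded in $n$.

We have $Q_n^W=\mathbf Y^\top\Omega\mathbf Y$ with $\Omega_{kl}=\sum_jy_{k-l+2nj}$. Therefore
$$(\Omega\Sigma-1)_{kl}=-\sum_{j\notin\{1,\dots,n\}}y_{k-j}x_{j-l}+O(e^{-\beta n}),$$
and $\|\Omega-\Sigma^{-1}\|_{\rm HS}=O(1)$. Since $\mathbf Y=\mathcal G\dot L+\mathcal G\xi$, Lemma A.1(i) gives $\|\mathbf Y\|^2=O_{\mathbb P}(V)$ and $\|(\Omega-\Sigma^{-1})\mathbf Y\|^2=O_{\mathbb P}(V/T)$. Together with Szegő's first limit theorem for Toeplitz determinants, this shows that
$$\frac{Q_n^W(\vartheta)-Q_n(f_\vartheta)}V\xrightarrow{\mathbb P}0,\qquad\frac{ns_\Delta(\vartheta)-\log\det\Sigma_n(f_\vartheta)}T\to0 .$$
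Both limits are uniform on $\Theta$. Indeed, when $\vartheta$ is replaced by $\vartheta'$, each of $\log Q_n^W$, $\log Q_n$, $s_\Delta$ and $n^{-1}\log\det\Sigma_n$ changes by at most $\sup_\omega|\log(F_\vartheta/F_{\vartheta'})|$.

Now choose $n_0(\Delta)\ge1+\Delta^{-2}$ such that, for $n\ge n_0(\Delta)$, both uniform errors are at most $\Delta$ with probability at least $1-\Delta$. Along the sequences in the statement, Assumption B holds, and (4.1)–(4.4) remain true with $Q_n^W$ and $ns_\Delta$ in place of $Q_n$ and $\log\det\Sigma_n$. The rest of the proofs uses only these four relations. ∎

## 5 A consistent modification of the Gaussian likelihood

In Lemma 3.1 the leverage factor is carried by the term $\|\eta\|^2$, which does not depend on $f$. It therefore cancels in a difference of two quadratic forms. Put
$$f_\vartheta^+(\lambda)=f_\vartheta(\lambda)\frac{1+\lambda^2}{2+\lambda^2},\qquad \widetilde\ell_n(\vartheta)=\Big(\frac{c_\vartheta(1)}{a_\vartheta(1)}\Big)^2\big(Q_n(f_\vartheta^+)-Q_n(f_\vartheta)\big),$$
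and let $\widetilde\vartheta_n$ be a measurable minimizer of $\widetilde\ell_n$ on $\Theta$.

Since $f_\vartheta^+$ belongs to a CARMA$(p+1,q+1)$ model, two runs of the Kalman filter evaluate $\widetilde\ell_n$. Its limit is a Whittle contrast with the weight $\phi(\lambda)=(1+\lambda^2)^{-1}$. This weight is familiar from spectral estimation in continuous time; see, e.g., Bosserhoff et al. (2026), who treat renewal sampling under moments of order greater than four.

**Theorem 5.1.** *Let $L$ be any nonzero symmetric Lévy process with a logarithmic moment, and let (A1)–(A3) and Assumption B hold.*

*(i) Then $\widetilde\vartheta_n\xrightarrow{\mathbb P}\vartheta_0$.*

*(ii) If the partial derivatives of $f_\vartheta$ at $\vartheta_0$ are linearly independent functions, then*
$$\widetilde\vartheta_n-\vartheta_0=O_{\mathbb P}\big(T^{-1/2}+h_n^{1/2}\big).$$

*(iii) If, in addition, $L$ is $\alpha$-stable with $0<\alpha<2$, then*
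$$\widetilde\vartheta_n-\vartheta_0=O_{\mathbb P}\big((\log T/T)^{1/\alpha}+\bar h_n^{1/2}\big).$$

*Proof.* (i) Put
$$s(\vartheta)=\Big(\frac{c_\vartheta(1)}{a_\vartheta(1)}\Big)^2,\qquad m_\vartheta^+=\frac{f_0}{f_\vartheta^+}-1=m_\vartheta+\phi\frac{f_0}{f_\vartheta},\qquad b_\vartheta=s(\vartheta)\,\phi\frac{f_0}{f_\vartheta}.$$
By Lemma 3.1,
$$|\widetilde\ell_n(\vartheta)-\langle\eta,b_\vartheta\eta\rangle|\le C\big(\|P^\perp m_\vartheta\eta\|^2+\|P^\perp m_\vartheta^+\eta\|^2\big). \tag{5.1}$$
Proposition A.3 then gives $\widetilde\ell_n(\vartheta)/V\xrightarrow{\mathbb P}\langle b_\vartheta\rangle$ uniformly on $\Theta$.

Let $\mu(d\lambda)=\phi(\lambda)\,d\lambda/\pi$ be the Cauchy distribution. Poisson's formula states that $\int\log|i\lambda-z|\,d\mu=\log|1-z|$ for $\Re z<0$. Hence $\log s(\vartheta)=\int\log f_\vartheta\,d\mu$, and with $x_\vartheta=\log(f_0/f_\vartheta)$ we obtain
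$$\langle b_\vartheta\rangle=\frac{s(\vartheta_0)}2\int\exp\Big(x_\vartheta-\int x_\vartheta\,d\mu\Big)d\mu\ \ge\ \frac{s(\vartheta_0)}2 . \tag{5.2}$$
Equality in Jensen's inequality requires $x_\vartheta$ to be constant. As $x_\vartheta$ vanishes at infinity, (A3) then forces $\vartheta=\vartheta_0$. This proves (i).

(ii) and (iii). Let $r_n$ be the asserted rate and $\theta=\widetilde\vartheta_n-\vartheta_0$. By (5.2), the gradient of $\langle b_\vartheta\rangle$ vanishes at $\vartheta_0$, and the Hessian there is
$$J=\tfrac12s(\vartheta_0)\operatorname{Cov}_\mu(\nabla x_{\vartheta_0}).$$
This matrix is positive definite, because the components of $\nabla x_{\vartheta_0}$ are linearly independent and vanish at infinity.

Expand $b_\vartheta$ to second order in $\mathcal M$. Lemma A.4 applies to the first derivatives at $\vartheta_0$, and Proposition A.3 to the second derivatives. Together with (i) this gives
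$$V^{-1}\langle\eta,(b_{\widetilde\vartheta_n}-b_{\vartheta_0})\eta\rangle=\tfrac12\theta^\top J\theta+o_{\mathbb P}(|\theta|^2)+O_{\mathbb P}(r_n|\theta|).$$
Further, $m_{\vartheta_0}=0$ and $m_{\vartheta_0}^+=\phi$. Apply Lemma A.4 to $\phi$, and Proposition A.3 to the first derivatives of $m_\vartheta$ and $m_\vartheta^+$. It follows that, at both $\vartheta_0$ and $\widetilde\vartheta_n$, the right-hand side of (5.1) is $V\big(O_{\mathbb P}(r_n^2)+o_{\mathbb P}(|\theta|^2)\big)$. The inequality $\widetilde\ell_n(\widetilde\vartheta_n)\le\widetilde\ell_n(\vartheta_0)$ now yields
$$(1+o_{\mathbb P}(1))|\theta|^2\le O_{\mathbb P}(r_n)|\theta|+O_{\mathbb P}(r_n^2).$$
Hence $\theta=O_{\mathbb P}(r_n)$. ∎

In particular, the rate in (iii) is $(T/\log T)^{1/\alpha}$ as soon as $\bar h_n=O((\log T/T)^{2/\alpha})$.

## 6 Conclusion

The failure of the Gaussian likelihood for stable CARMA processes is not confined to low sampling frequencies. The likelihood estimates the noise scale from the finest time scale in the data. On that scale the position of a jump among the observation times still matters, however dense the times are. Under stable noise a few jumps carry most of the quadratic variation, so their positions do not average out. The error in the scale then reaches the CARMA parameters through $a_1-c_1$. Under Assumptions A and B, the only exception is $p-q=1$ with asymptotically equidistant sampling. The contrast of Section 5 removes the effect on every dense scheme.

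We have not treated skewed noise or irregular schemes which do not become dense. The rates in Theorem 5.1 are upper bounds, and we do not claim that they are optimal.

## A Asymptotic behaviour of quadratic forms of the noise

Condition (A4) is not used in this appendix. The first lemma does not use Assumption B either, and its operators may depend on $n$.

**Lemma A.1.** *Let $H\chi$ be Hilbert-Schmidt.*

*(i) We have $\|H\dot L\|^2=O_{\mathbb P}(\|H\chi\|_{\rm HS}^2\,V/T)$.*

*(ii) Let $N$ be bounded and self-adjoint, and put $k(s,s')=\langle H(s),NH(s')\rangle$. Then*
$$\langle H\dot L,NH\dot L\rangle=\int_0^Tk(s,s)\,d[L]_s+O_{\mathbb P}\big(\|k\|_{L^2([0,T]^2)}V/T\big).$$

*(iii) If $\|H(s)\|\le C(e^{-\beta s}+e^{-\beta(T-s)})$, then $\|H\dot L\|=O_{\mathbb P}(1)$.*

*Proof.* By (2.1), $H\dot L=\sigma\int H\,dW+\sum_j\epsilon_jR_jH(TU_j)$. Given $(R_j,U_j)_j$, the terms are independent and centred, and the second moment of the sum is $\int_0^T\|H(s)\|^2d[L]_s$. Averaging over the $U_j$ gives $\|H\chi\|_{\rm HS}^2V/T$. This proves the convergence of the series and (i).

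Statement (iii) follows from the same conditional second moment and time reversal. Indeed, $\int_0^\infty e^{-2\beta s}d[L]_s$ is almost surely finite under a logarithmic moment.

The remainder in (ii) equals
$$\sigma^2\iint k\,dW\,dW+2\sigma\sum_j\epsilon_jR_j\int k(TU_j,s)\,dW_s+\sum_{i\ne j}\epsilon_i\epsilon_jR_iR_jk(TU_i,TU_j), \tag{A.1}$$
where the first term is a double Wiener-Itô integral. Given $(R_j)$, the three terms are orthogonal, and their second moments add up to at most $2\|k\|^2(V/T)^2$. ∎

Let $G$ be convolution with $g_*=(1+\partial)^{d-1}g$. This kernel is causal, bounded and exponentially decaying. The function $|\hat g_*|^2$ is bounded above and below by positive multiples of $(1+\lambda^2)^{-1}$. Thus every $m\in\mathcal M$ factors as
$$m=G^*\tilde mG,\qquad \tilde m=m/|\hat g_*|^2,\qquad\|\tilde m\|\le C\|m\|_* . \tag{A.2}$$
We write $g_t^{(j)}=g^{(j)}(t-\cdot)$.

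**Lemma A.2.** *For $t\in[0,T]$ and $0\le j<d$ we have $\|P^\perp g_t^{(j)}\|^2\le C\bar h_n$. Moreover,*
$$\|\chi GP^\perp\|_{\rm HS}^2\le Ch_nT,\qquad\|G(P-\chi)\|_{\rm HS}^2\le C(1+h_nT).$$

*Proof.* Let $J_k$ be a closed interval which consists of $d$ consecutive gaps and contains $I_k$. Take $\zeta\perp\mathcal V$ with $\|\zeta\|=1$. Then $u=g*\zeta$ vanishes at the observation times, and $\|u^{(d)}\|\le C$. By Rolle's theorem, each $u^{(j)}$ with $j<d$ has a zero in $J_k$. Integrating from these zeros gives
$$|\langle g_t^{(j)},\zeta\rangle|=|u^{(j)}(t)|\le C|J_k|^{d-j-1/2},\qquad t\in J_k .$$
For $|J_k|>1$ we use the bound $\|g^{(j)}\|$ instead. In both cases $\|P^\perp g_t^{(j)}\|^2\le C|J_k|$, which proves the first claim.

With $e_t=g_*(t-\cdot)$ it follows that
$$\|\chi GP^\perp\|_{\rm HS}^2=\int_0^T\|P^\perp e_t\|^2dt\le C\sum_{|k-l|<d}\delta_k\delta_l\le Ch_nT .$$

Finally, $\|G(P-\chi)\|_{\rm HS}^2=\int_{\mathbb R}\|(P-\chi)e_t\|^2dt$. We split this integral into three parts.

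- For $t\in[0,T]$ we have $\|(P-\chi)e_t\|\le\|P^\perp e_t\|+Ce^{-\beta t}$.
- For $t>T$ the norm is at most $Ce^{-\beta(t-T)}$, because all functions in $\mathcal V$ vanish on $(T,\infty)$.
- For $t<0$ we have $\chi e_t=0$ and $e_t=\mathbf 1_{(-\infty,0)}e_t$. This part is at most $\|G\|^2\|\mathbf 1_{(-\infty,0)}P\|_{\rm HS}^2\le p\|G\|^2$, because $\mathbf 1_{(-\infty,0)}P$ is a contraction of rank at most $p$. ∎

**Proposition A.3.** *Uniformly for $m$ in a compact subset of $\mathcal M$,*
$$\frac{\operatorname{tr}(PmP)}T\to\langle m\rangle,\qquad\frac{\|P^\perp mP\|_{\rm HS}}{\sqrt T}\to0,\qquad\frac{\langle\eta,m\eta\rangle}V\xrightarrow{\mathbb P}\langle m\rangle,\qquad\frac{\|P^\perp m\eta\|}{\sqrt V}\xrightarrow{\mathbb P}0 .$$

*Proof.* We have $\|G\chi\|_{\rm HS}^2=T\|g_*\|^2$, and $\|GP-G\chi\|_{\rm HS}^2=o(T)$ by Lemma A.2. Since $G\eta-G\dot L=G(P-\chi)\dot L+GP\xi$, Lemma A.1(i) gives
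$$\|G\dot L\|^2=O_{\mathbb P}(V),\qquad\|G\eta-G\dot L\|^2=O_{\mathbb P}\big((h_n+T^{-1})V\big). \tag{A.3}$$
By (A.2), all four quantities are therefore Lipschitz functions of $m\in\mathcal M$, with constants which are $O_{\mathbb P}(1)$. So it suffices to consider a fixed $m$.

For the first limit,
$$\operatorname{tr}(PmP)=\langle GP,\tilde mGP\rangle_{\rm HS}=\langle G\chi,\tilde mG\chi\rangle_{\rm HS}+o(T)=T\langle m\rangle+o(T).$$

For the second, write
$$P^\perp mP=P^\perp m(P-\chi)+(\chi-P)m\chi+(1-\chi)m\chi .$$
The first two terms have Hilbert-Schmidt norm $o(\sqrt T)$, by (A.2) and Lemma A.2. The squared norm of the third is $\int\check m(t)^2\min(|t|,T)\,dt$, which is $o(T)$ by dominated convergence.

For the third limit, apply Lemma A.1(ii) with $H=G$ and $N=\tilde m$. Then $k(s,s')=\check m(s-s')$ and $\check m(0)=\langle m\rangle$, so that
$$\langle G\dot L,\tilde mG\dot L\rangle=V\big(\langle m\rangle+O_{\mathbb P}(T^{-1/2})\big). \tag{A.4}$$
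Now use $\langle\eta,m\eta\rangle=\langle G\eta,\tilde mG\eta\rangle$ and (A.3).

The fourth limit follows from the second and Lemma A.1(i), since $P^\perp m\eta=(P^\perp mP)\dot L+P^\perp mP\xi$. ∎

**Lemma A.4.** *Let $r_n=T^{-1/2}+h_n^{1/2}$ or, in the stable case, $r_n=(\log T/T)^{1/\alpha}+\bar h_n^{1/2}$. For every rational $m\in\mathcal M$,*
$$\langle\eta,m\eta\rangle=V\big(\langle m\rangle+O_{\mathbb P}(r_n)\big),\qquad\|P^\perp m\eta\|=O_{\mathbb P}(r_n\sqrt V).$$

*Proof. Step 1: reduction.* It suffices to prove
$$\|G\eta-G\dot L\|=O_{\mathbb P}(r_n\sqrt V),\qquad\langle G\dot L,\tilde mG\dot L\rangle=V\big(\langle m\rangle+O_{\mathbb P}(r_n)\big). \tag{A.5}$$
The first assertion of the lemma follows directly from (A.5) and (A.3). For the second, write
$$P^\perp m\eta=P^\perp G^*\tilde m(G\eta-G\dot L)+P^\perp G^*\chi\tilde mG\dot L+P^\perp G^*(1-\chi)\tilde mG\dot L .$$
The first term is controlled by (A.5). The second is $O_{\mathbb P}(\sqrt{h_nV})$ by Lemmas A.1(i) and A.2. The symbol of $\tilde mG$ is rational, has no real poles and vanishes at infinity, so its kernel is bounded by $Ce^{-\beta|t|}$. By Lemma A.1(iii), the third term is $O_{\mathbb P}(1)$, and $1=O_{\mathbb P}(r_n\sqrt V)$ for both choices of $r_n$.

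For the first choice of $r_n$, (A.5) is given by (A.3) and (A.4). It remains to treat the stable case.

*Step 2: the first bound in (A.5).* Lemmas A.1 and A.2 give
$$\|\chi(G\eta-G\dot L)\|=O_{\mathbb P}(1+\sqrt{h_nV}),\qquad\|(1-\chi)G\dot L\|=O_{\mathbb P}(1).$$
So we only need to bound $(1-\chi)G\eta$. Put $u=g*\eta$, and let $N_+$ and $N_-$ be the $H^{d-1}$-norms of $u$ on $(T,\infty)$ and $(-\infty,0)$. Then $\|(1-\chi)G\eta\|\le C(N_++N_-)$.

Let $x\in H^p$ solve $a_{\vartheta_0}(\partial)x=\eta$, so that $c_{\vartheta_0}(\partial)x=u$. Since $\eta$ vanishes on $(T,\infty)$, we have $N_+\le C\sum_{j<p}|x^{(j)}(T)|$. For $j<q$, the function $x^{(j)}$ is the convolution of $u$ with a causal, exponentially decaying kernel. For $q\le j<p$, the value $x^{(j)}(T)$ is obtained recursively from $c_{\vartheta_0}(\partial)x^{(j-q)}=u^{(j-q)}$. Hence
$$N_+\le C\sum_{j<d}|u^{(j)}(T)|+C\int_{-\infty}^Te^{-\beta(T-t)}|u(t)|\,dt .$$

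The function $u$ is a linear combination of the $\check f_0(\cdot-t_k)$, and $\check f_0$ is even. Thus $u(T-\cdot)$ has the same form with the times $T-t_k$, and the reflected inequality holds for $N_-$. Add the two inequalities. The parts of the integrals outside $[0,T]$ are at most $Ce^{-\beta T}(N_++N_-)$, and for large $T$ they can be absorbed on the left. We obtain
$$N_++N_-\le C\sum_{j<d}\|u^{(j)}\|_{L^2(\nu)},$$
where $\nu$ has unit masses at $0$ and $T$ and density $e^{-\beta t}+e^{-\beta(T-t)}$ on $(0,T)$.

For $t\in[0,T]$,
$$u^{(j)}(t)=\int_0^Tg_t^{(j)}\,dL-\int_0^TP^\perp g_t^{(j)}\,dL+\langle Pg_t^{(j)},\xi\rangle .$$
In $L^2(\nu)$, the first term is $O_{\mathbb P}(1)$ by Lemma A.1(iii). The second is $O_{\mathbb P}((\bar h_nV/T)^{1/2})$ by Lemmas A.1(i) and A.2, and the third is $O_{\mathbb P}(1)$. Altogether,
$$\|G\eta-G\dot L\|=O_{\mathbb P}\big(1+(\bar h_nV)^{1/2}\big)=O_{\mathbb P}(r_n\sqrt V).$$

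*Step 3: the second bound in (A.5).* Only the last sum in (A.1) is present. Given $(R_j,U_j)_j$, it is centred with variance $2\Xi$, where
$$\Xi=\sum_{i\ne j}R_i^2R_j^2\,\check m(TU_i-TU_j)^2 .$$
Let $y=M(T\log T)^{1/\alpha}$ with $M\ge1$. Then $\mathbb P(R_1>y)\to0$. Markov's inequality and the formula for the second factorial moment of a Poisson process give
$$\mathbb P(\Xi>y^2,\ R_1\le y)\le CT\int_{\mathbb R}\int_0^y\!\int_0^y\min\Big(1,\frac{v^2w^2\check m(t)^2}{y^2}\Big)\frac{dw\,dv}{(vw)^{1+\alpha}}\,dt .$$
The integral of the minimum against $w^{-1-\alpha}dw$ is at most $C(v|\check m(t)|/y)^\alpha$, which we use for $v>1$. It is also at most $Cv^2\check m(t)^2y^{-\alpha}$, which we use for $v\le1$. Since $|\check m(t)|\le Ce^{-\beta|t|}$, the probability is at most $CTy^{-\alpha}\log y$. The upper limit of this bound is at most $CM^{-\alpha}$.

Hence the remainder (A.1) is $O_{\mathbb P}((T\log T)^{1/\alpha})=O_{\mathbb P}\big(V(\log T/T)^{1/\alpha}\big)$. ∎

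## References

A. Basse-O'Connor, R. Lachièze-Rey and M. Podolskij. Power variation for a class of stationary increments Lévy driven moving averages. *Ann. Probab.*, 45:4477–4528, 2017.

F. Bosserhoff, G. Francisci and R. Stelzer. Estimation of Lévy-driven CARMA models under renewal sampling. arXiv:2603.06062, 2026.

P. J. Brockwell and A. Lindner. Existence and uniqueness of stationary Lévy-driven CARMA processes. *Stochastic Process. Appl.*, 119:2660–2681, 2009.

C. de Boor. *A Practical Guide to Splines*. Springer, New York, revised edition, 2001.

M. Drapatz. Limit theorems for the sample mean and sample autocovariances of continuous time moving averages driven by heavy-tailed Lévy noise. *ALEA Lat. Am. J. Probab. Math. Stat.*, 14:403–426, 2017.

V. Fasen and F. Fuchs. Spectral estimates for high-frequency sampled continuous-time autoregressive moving average processes. *J. Time Ser. Anal.*, 34:532–551, 2013.

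V. Fasen-Hartmann and C. Mayer. A note on estimation of α-stable CARMA processes sampled at low frequencies. arXiv:2009.04823, 2020a.

V. Fasen-Hartmann and C. Mayer. Whittle estimation for stationary state space models with finite second moments. arXiv:2002.09426, 2020b.

A. Gloter. Parameter estimation for a discretely observed integrated diffusion process. *Scand. J. Statist.*, 33:83–104, 2006.

R. H. Jones. Fitting a continuous time autoregression to discrete data. In *Applied Time Series Analysis II*, pages 651–682. Academic Press, New York, 1981.

B. C. Kelly, A. C. Becker, M. Sobolewska, A. Siemiginowska and P. Uttley. Flexible and scalable methods for quantifying stochastic variability in the era of massive time-domain astronomical data sets. *Astrophys. J.*, 788:33, 2014.

G. S. Kimeldorf and G. Wahba. A correspondence between Bayesian estimation on stochastic processes and smoothing by splines. *Ann. Math. Statist.*, 41:495–502, 1970.

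A. Laptev and Yu. Safarov. Szegő type limit theorems. *J. Funct. Anal.*, 138:544–559, 1996.

M. M. Ljungdahl and M. Podolskij. Multi-dimensional parameter estimation of heavy-tailed moving averages. arXiv:2007.15301, 2020.

T. Mikosch, T. Gadrich, C. Klüppelberg and R. J. Adler. Parameter estimation for ARMA models with infinite variance innovations. *Ann. Statist.*, 23:305–326, 1995.

S. Resnick, G. Samorodnitsky and F. Xue. How misleading can sample ACFs of stable MAs be? (Very!). *Ann. Appl. Probab.*, 9:797–817, 1999.

G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, New York, 1994.

E. Schlemm and R. Stelzer. Quasi maximum likelihood estimation for strongly mixing state space models and multivariate Lévy-driven CARMA processes. *Electron. J. Stat.*, 6:2185–2234, 2012.
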